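\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\mathrm{sgn}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}

\begin{document}
\title{Linear Regression with Adversarial Covariates and Honest Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression when an adversary, who sees all covariates and noises, rewrites the covariates of a fraction $\eps$ of the samples before the responses are generated. The set of rewritten samples is unknown and independent of the data. For every fixed $0<\eps<1$ and every symmetric log-concave noise, we show that the minimax error has the order of the reciprocal hazard rate of the noise at its $(1-d/n)$-quantile. A linear program attains this error for subGaussian covariates with unknown covariance, whatever the condition number. For standard Gaussian covariates and Gaussian noise, we determine the minimax rate jointly in $n$, $d$, $\eps$ and the number of additional arbitrary outliers. Without such outliers the rate is $\sqrt{d/n}+\eps/\sqrt{\log(e+n\eps^2/d)}$, and we attain it in polynomial time.
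\end{abstract}

\section{Introduction}
Sasai and Fujisawa \cite{SF} write contaminated linear regression as
\begin{align}\label{model}
y_i=(x_i+\varrho_i)^\top\beta^*+\xi_i+\sqrt n\,\theta_i,\qquad i=1,\dots,n.
\end{align}
We observe $y_i$ and $X_i=x_i+\varrho_i\in\R^d$. The adversary picks $\varrho_i$ and $\theta_i$ after seeing all covariates $x_j$ and all noises $\xi_j$.

In \eqref{model}, the outlier $\varrho_i$ passes through the regression function. A sample with $\varrho_i\ne0$ and $\theta_i=0$ therefore has an \emph{honest response}, $y_i=X_i^\top\beta^*+\xi_i$. Such a sample is still harmful, because $X_i$ can depend on $\xi_i$. This happens, for example, when some units of an experiment secretly choose their own treatment. The analysis in \cite{SF} charges these samples as arbitrary outliers. We ask what they really cost.

We use two unknown index sets. The set $\mc C$ has at most $\eps n$ elements and is independent of the data. The set $\mc O$ has at most $o=\eta n$ elements and is selected freely by the adversary. We require
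\begin{align}\label{support}
\varrho_i=0\ \text{ for } i\notin\mc C\cup\mc O,\qquad \theta_i=0\ \text{ for } i\notin\mc O .
\end{align}
The contamination of \cite{SF} is the case $\eps=0$.

Existing results apply to this model with contamination ratio $\eps+\eta$. The minimax error for that ratio is $\sqrt{d/n}+\eps+\eta$ in the Gaussian case \cite{Gao}, and no bound is possible once the ratio exceeds $1/2$. Polynomial-time methods nearly attain this error when the covariance is known \cite{DKS19,PJL,DKPP}. With unknown covariance $\Sigma$ and $n\ll d^2$, the best known efficient methods pay $\kappa\sqrt{\eps+\eta}$ in prediction norm, where $\kappa$ is the condition number of $\Sigma^{1/2}$ \cite{SF,ABCS}. Statistical query lower bounds indicate that this is necessary for arbitrary outliers \cite{DKS19,ABCS}. None of these bounds tends to zero when $\eps$ is fixed.

Our answer is summarized below, with $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$. Section \ref{sec:result} has the full statements.

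\begin{theorem}\label{t:informal}
Let the covariates be centered and $L$-subGaussian. Let the noise be independent of them, with a symmetric log-concave density. Let $n/d$ be large enough.
\begin{itemize}
\item[(a)] Let $o=0$ and fix any $0<\eps<1$. The minimax error in $\|\cdot\|_\Sigma$ has order $s(d/n)$, where $1/s(p)$ is the hazard rate of $|\xi_1|$ at its $(1-p)$-quantile. It is attained by minimizing the sum of the $O(d)$ largest absolute residuals, which uses neither $\Sigma$ nor the noise law.
\item[(b)] Let $x_i\sim N(0,I_d)$ and $\xi_i\sim N(0,\sigma^2)$. Let $\eta$ be small and $\eps$ be bounded away from one. The minimax error has order
\[
\sigma\Big(\nu+\frac{\eps}{\sqrt{\log(e+\eps/\nu)}}\Big),\qquad \nu=\sqrt{\frac dn}+\eta .
\]
A polynomial-time estimator attains this bound with $\eta\log(e/\eta)$ in place of $\eta$.
\end{itemize}
\end{theorem}

\begin{remark}
The rate in (a) is $1/\sqrt{\log(n/d)}$ for Gaussian noise, $d/n$ for uniform noise, and a constant for Laplace noise. With Gaussian noise, $\beta^*$ can thus be estimated consistently even if $99\%$ of the covariates are adversarial. Our noise assumption is stronger than the moment condition of \cite{SF}, and the Laplace case shows that a moment condition cannot give consistency. The independence of $\mc C$ from the data is also needed, by Theorem \ref{t:lower}(c).
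\end{remark}

The closest work that we know is \cite{DGKPX}, which treats the opposite case of clean covariates and adversarial responses. The classical rate can be improved there too, but a statistical query lower bound stands in the way of efficient algorithms. Theorem \ref{t:informal} shows that our improvement can be had in polynomial time. Rates involving $1/\sqrt{\log n}$ also arise when the adversary can only hide samples \cite{Ma}, and \cite{VPHK} gives an efficient regression estimator for that model. In classification, poisoning with honest labels is studied in \cite{BHQS}.

Several ingredients are borrowed. Extreme observations are used for identification under selection in \cite{Cha}, and for uncontaminated regression in \cite{Smi,Che,YN}. Our objective function is the conditional value at risk \cite{RU}, also known as the average top-$k$ loss \cite{FLYH}. Weighting and thresholding the covariates before the regression follows \cite{PJL,SF}, and our weights come from the filter of \cite{DKK16}. Combining a filter with medians in a subspace of logarithmic dimension is due to \cite{DKK18}, and \cite{DKPP} reduces regression to such a mean estimator by conditioning on the response. Our lower bounds start from the two-point method of \cite{CGR}. They use the Hermite computation of \cite{DKS17} and, as in \cite{CHLLN}, an adversary who adapts to the clean sample.

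Section \ref{sec:method} describes the estimators and Section \ref{sec:result} states the theorems. Section \ref{sec:key} collects the key propositions. The theorems are deduced from them in Section \ref{sec:main}, and the propositions are proved in Section \ref{sec:props}.

\section{Method}\label{sec:method}
Let $\delta\in(0,1/2)$ be the failure probability and let $m$ be an integer tuning parameter. Let $\Lambda$ be an upper bound on $\lambda_{\max}(\Sigma)$. With a large constant $C_1$, put
\begin{align}
D=d+\log\frac1\delta,\quad p=\frac mn,\quad \ell=\lceil D+o+\eps^2pm\rceil,\quad
\Theta_k=C_1\Lambda\Big(k+\log\frac{en}{\ell}\Big).
\end{align}
We write $[n]=\{1,\dots,n\}$, and $\lambda_k$ for the $k$-th largest eigenvalue. The letter $G$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$.

\begin{algo}[TAIL REGRESSION]\label{alg}\
\begin{enumerate}
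\item If $o=0$, set $\mc K=[n]$. Otherwise let $w$ be given by COMPUTE-WEIGHT$(\{X_i\}_{i=1}^n,1,\eps n+o)$, and set $\mc K=\{i:w_i\ge1/2\}$.
\item Compute $\hat\beta$ by LARGEST-RESIDUAL-REGRESSION on $\mc K$.
\item For Gaussian data and small $\eps$, compute $\tilde\beta$ from $\hat\beta$ by TAIL-CORRECTION.
\end{enumerate}
\end{algo}

\subsection{COMPUTE-WEIGHT}
The program of this name in \cite{SF} may discard a number of clean samples of order $\eps n$. We rely on far fewer samples than that, so we use a more cautious filter.

\begin{algo}[COMPUTE-WEIGHT$(\{Z_i\},k,N)$]
Start from $w_i=1$ and repeat the following steps.
\begin{enumerate}
\item Let $P$ project onto the top $k$ eigenvectors of $\sum_iw_iZ_iZ_i^\top$. Put $g_i=\|PZ_i\|_2^2\,1\{\|PZ_i\|_2^2>\Theta_k\}$.
\item If $\sum_iw_ig_i\le(N+\ell)\Theta_k$, return $w$ and $P$.
\item Otherwise multiply each positive $w_i$ by $1-g_i/g_{\max}$, where $g_{\max}=\max\{g_j:w_j>0\}$.
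\end{enumerate}
\end{algo}

Each round sets a weight to zero, so there are at most $n$ rounds.

\begin{lemma}\label{l:filter}
Call at most $N$ of the indices bad and the others good. Suppose that, for every projection $P$ of rank $k$, the sum of $\|PZ_i\|_2^2$ over any $\ell$ or fewer good indices is at most $\ell\Theta_k$. Then
\[
\sum_{\rm good}(1-w_i)\le\ell,\qquad
\lambda_k\Big(\sum_iw_iZ_iZ_i^\top\Big)\le\lambda_1\Big(\sum_{\rm good}Z_iZ_i^\top\Big)+\frac{(2N+\ell)\Theta_k}{k}.
\]
\end{lemma}
\begin{proof}
Fewer than $\ell$ good indices have $g_i>0$, so $\sum_{\rm good}g_i\le\ell\Theta_k$. In each round the good indices lose weight at most $\ell\Theta_k/g_{\max}$, and the bad ones lose more than $N\Theta_k/g_{\max}$. The bad ones can lose at most $N$ in total, which gives the first claim. At termination,
\[
\sum_iw_i\|PZ_i\|_2^2\le k\lambda_1\Big(\sum_{\rm good}Z_iZ_i^\top\Big)+N\Theta_k+(N+\ell)\Theta_k .
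\]
The left side is the sum of the top $k$ eigenvalues, which gives the second claim.
\end{proof}

\subsection{LARGEST-RESIDUAL-REGRESSION}
Let $\hat\beta$ be any minimizer of
\begin{align}\label{opt}
S_m(\beta)=\max_{T\subset\mc K,\,|T|=m}\ \sum_{i\in T}|y_i-X_i^\top\beta|
=\min_{\tau\in\R}\Big\{m\tau+\sum_{i\in\mc K}\big(|y_i-X_i^\top\beta|-\tau\big)_+\Big\}.
\end{align}
This is a linear program. We write $\Delta=\beta^*-\hat\beta$ and $r_i=y_i-X_i^\top\hat\beta$.

The Huber loss discounts large residuals, whereas \eqref{opt} looks only at them. The reason is that an honest response fixes the residual at $\beta^*$. The adversary can promote a wrong $\beta$ only by shrinking its own residuals at that $\beta$. It owns about $\eps m$ of the $m$ largest noises, and each exceeds the $m$-th largest by about $s(p)$. Hence it can gain only about $\eps m\,s(p)$, whatever covariates it uses.

\subsection{TAIL-CORRECTION}
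This step improves $\sqrt\eps$ to $\eps$. Among the samples with large residuals, the mean of $\sgn(r_i)x_i$ is proportional to $\Delta$, and we estimate that mean. Let $M(t)=\E[G\mid G\ge t]$, and let $C_3$ be a large constant.

\begin{algo}[TAIL-CORRECTION with parameter $k\le d$]\
\begin{enumerate}
\item Put $m_1=\lfloor m/8\rfloor$ and define $q$ by $\P(|G|\ge q)=m_1/n$. Let $\hat\tau$ be the $m_1$-th largest of $\{|r_i|\}_{i\in\mc K}$. Put $\mc T=\{i\in\mc K:|r_i|\ge\hat\tau\}$ and $Z_i=\sgn(r_i)X_i$.
\item Let $(w,P)$ be given by COMPUTE-WEIGHT$(\{Z_i\}_{i\in\mc T},k,C_3\eps m)$.
\item Take a $1/2$-net $\mc N$, of size $2^{O(k)}$, of the unit sphere in the range of $P$. Let $\mu_1$ in that range minimize $\max_{u\in\mc N}|u^\top\mu_1-\mathrm{median}_{i\in\mc T}\,u^\top Z_i|$.
\item Put $\hat\mu=\mu_1+m_1^{-1}(I-P)\sum_{i\in\mc T}w_iZ_i$. Return $\tilde\beta=\hat\beta+\dfrac{\hat\tau}{qM(q)}\,\hat\mu$.
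\end{enumerate}
\end{algo}
The running time is $2^{O(k)}\mathrm{poly}(n)$.

\section{Result}\label{sec:result}
Fix $\bar\eps\in[1/2,1)$.

\begin{assumption}\label{a}\
\begin{itemize}
\item[(i)] The $x_i$ are i.i.d.\ with mean zero and covariance $\Sigma\succ0$, and $\|x_i^\top v\|_{\psi_2}\le L\|v\|_\Sigma$ for all $v$.
\item[(ii)] The $\xi_i$ are i.i.d., independent of the $x_i$, with a symmetric log-concave density $f$.
\item[(iii)] The set $\mc C$ is independent of $(x_i,\xi_i)_{i\le n}$, and $|\mc C|\le\eps n$ with $\eps\le\bar\eps$.
\item[(iv)] Subject to \eqref{support} and $|\mc O|\le o$, the set $\mc O$ and the values $\varrho_i,\theta_i$ are arbitrary, possibly randomized, functions of $\beta^*$, $\mc C$ and $(x_i,\xi_i)_{i\le n}$.
\end{itemize}
\end{assumption}

\begin{definition}[Tail scale]
For $0<u\le1$, define $Q(u)\ge0$ by $\P(|\xi_1|>Q(u))=u$, and put $s(u)=u/\{2f(Q(u))\}$.
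\end{definition}

For $N(0,\sigma^2)$ noise, $s(u)=\sigma/M(Q(u)/\sigma)\asymp\sigma/\sqrt{\log(e/u)}$. All constants below, including those in $O(\cdot)$ and $\asymp$, depend only on $L$ and $\bar\eps$. Unnumbered constants $C,c$ may change from line to line.

\begin{theorem}\label{t:lp}
Under Assumption \ref{a}, put $\kappa=\sqrt{\Lambda/\lambda_{\min}(\Sigma)}$ and
\[
\gamma=\sqrt{\frac Dm}+\frac{\kappa\sqrt{on\log(en/m)}}{m}.
\]
There is $c_1>0$ such that, if $\gamma\le c_1$ and $m\le c_1n$, then with probability at least $1-\delta$,
\[
\|\hat\beta-\beta^*\|_\Sigma\le C\,s(m/n)\,(\sqrt\eps+\gamma).
\]
In particular, if $o=0$ and $n\ge CD$, the choice $m=\lceil D/c_1^2\rceil$ gives $\|\hat\beta-\beta^*\|_\Sigma\le Cs(D/n)$.
\end{theorem}

The condition number enters only through $o$. For $\eps=0$ and $m\asymp n$, we recover the contamination term $\kappa\sqrt{o/n}$ of \cite{SF}. For the next two theorems, put
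\[
\mc R(\eps,\nu)=\nu+\frac{\eps}{\sqrt{\log(e+\eps/\nu)}}.
\]

\begin{theorem}\label{t:gauss}
Under Assumption \ref{a}, let $x_i\sim N(0,I_d)$ and $\xi_i\sim N(0,\sigma^2)$. Suppose that
\[
\nu=\sqrt{D/n}+\eta\log(e/\eta)\le c .
\]
With parameters that do not depend on $\sigma$, Algorithm \ref{alg} runs in polynomial time, and its output is within Euclidean distance $C\sigma\mc R(\eps,\nu)$ of $\beta^*$ with probability at least $1-\delta$. If time $2^{O(d)}\mathrm{poly}(n)$ is allowed, the same holds with $\nu=\sqrt{D/n}+\eta$.
\end{theorem}

\begin{theorem}\label{t:lower}
Let $x_i\sim N(0,I_d)$ with $2\le d\le n$, let $f$ be known, and put $\nu_0=\sqrt{d/n}+\eta$. For every estimator, there are $\beta^*$ and an adversary satisfying Assumption \ref{a} for which the Euclidean error is at least $R$ with probability at least $1/3$. With an absolute constant $c>0$, we may take
\begin{itemize}
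\item[(a)] $R=c\,\eps\,s(d/n)$, even if $o=0$;
\item[(b)] $R=c\,\sigma\,\mc R(\eps,\nu_0)$, if the noise is $N(0,\sigma^2)$;
\item[(c)] $R=c\,\eta\,s(1)$, even if $\mc C=\emptyset$ and every $\theta_i$ is zero.
\end{itemize}
\end{theorem}

\begin{remark}
These three theorems imply Theorem \ref{t:informal}. One case remains open. When $\Sigma$ is unknown and $\eps\to0$, Theorem \ref{t:lp} has $\sqrt\eps$ where the lower bound has $\eps$. We do not know whether a polynomial-time method can close this gap with $n\ll d^2$.
\end{remark}

\section{Key propositions}\label{sec:key}
For the upper bounds we condition on $\mc C$. Put $\mc I=[n]\setminus\mc C$ and $n'=|\mc I|\ge(1-\eps)n$. Renumber the samples so that $\mc I=[n']$ and $a_1>\dots>a_{n'}$, where $a_i=|\xi_i|$. Define
\[
z_i=\sgn(\xi_i)x_i,\quad \mc G=(\mc K\cap\mc I)\setminus\mc O,\quad \mc C'=(\mc K\cap\mc C)\setminus\mc O,\quad
\Gamma=\sum_{i\in\mc C}(|\xi_i|-a_{2m})_+ .
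\]
Thus $\mc G$ consists of the untouched samples that survive the first step. The first proposition is deterministic.

\begin{proposition}\label{p:det}
Suppose that $|\mc I\setminus\mc G|\le3\ell\le m$ and $2m\le n'$. There is an initial segment $A_0$ of $\mc G$, with $m-\ell\le|A_0|\le m$, such that for all $A\subset\mc G$ and $H\subset\mc C'$ with $|A|+|H|=|A_0|$,
\begin{align}\label{exchange}
\sum_{i\in A}(a_i+z_i^\top\Delta)+\sum_{i\in H}|r_i|\le\sum_{i\in A_0}a_i+\Gamma+\sum_{i\in\mc K\cap\mc O}|X_i^\top\Delta| .
\end{align}
\end{proposition}

Under Assumption \ref{a}, each of Propositions \ref{p:subset}--\ref{p:unif} holds with probability at least $1-\delta/10$.

\begin{proposition}\label{p:subset}
Let $\ell$ be any integer in $[D,n]$. Let $k=1$, or let the $x_i$ be Gaussian and $k\le d$. Then $\lambda_1(\sum_{i\le n}x_ix_i^\top)\le Cn\Lambda$. Moreover, $\sum_{i\in S}\|Px_i\|_2^2\le\ell\Theta_k$ for all sets $S$ with $|S|\le\ell$ and all projections $P$ of rank $k$.
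\end{proposition}

\begin{proposition}\label{p:noise}
Let $J$ be an integer with $CD\le J\le m/2$, and let $4m\le n'$. Then
\[
a_{m+1-J}-a_{m+J}\le Cs(p)\frac Jm,\qquad \Gamma\le Cs(p)(\eps m+D),\qquad a_{\lceil m/2\rceil}\le Q(p/3).
\]
\end{proposition}

\begin{proposition}\label{p:design}
Let $J$ and $m$ be as in Proposition \ref{p:noise}. There is $c_2>0$ such that the following hold for all $v\in\R^d$.
\begin{itemize}
\item[(i)] For every $A\subset[2m]$, we have $|\sum_{i\in A}z_i^\top v|\le C\sqrt{m(D+|A\triangle[m]|)}\,\|v\|_\Sigma$.
\item[(ii)] At least $c_2J$ indices $j\in[J]$ satisfy $(z_{m+j}-z_{m+1-j})^\top v\ge c_2\|v\|_\Sigma$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{p:unif}
Let $x_i\sim N(0,I_d)$ and $D\le cn$. Consider all functions
\[
F(x,\xi)=1\{|\xi+x^\top v|\ge\tau\}\ \varphi\big(\sgn(\xi+x^\top v)\,x^\top u\big),
\]
where $v\in\R^d$, $\tau>0$, $\|u\|_2=1$, and $\varphi(t)$ is one of $1$, $t$, $t^2$ and $1\{t\ge b\}$ with $b\in\R$. Simultaneously for all of them, $|\sum_{i\in\mc I}F(x_i,\xi_i)-n'\E F|\le C\sqrt{nD}$.
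\end{proposition}

The last proposition reduces the lower bounds to a problem in the plane. In it, $a$ and $b$ stand for the residuals of one sample at two parameters a distance $h$ apart. The variable $g$ stands for the covariate in the direction joining them.

\begin{definition}[Template]
A template is a random triple $(a,\iota,g)$ such that $a\sim f$, $\iota\in\{0,1\}$, and $g=0$ when $\iota=0$. Given $a$ and $\iota=1$, the variable $g$ must have mean zero and finite $\chi^2$-divergence $\chi(a)$ from $N(0,1)$. The cost of the template is $W=\E[1-\iota+\iota\chi(a)]$.
\end{definition}

\begin{proposition}\label{p:lower}
Consider the setting of Theorem \ref{t:lower} with $\eps>0$. Take a template and $h>0$, and let $\pi(a,b)$ be the sub-probability density of $(a,a-hg)$ on the event $\iota=1$. Suppose that $\sqrt W\le c_3\nu_0$, where $c_3$ is a small absolute constant, and that
\begin{align}\label{balance}
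\int\big(\pi(b,a)-\pi(a,b)\big)_+\,db\le\frac{\eps}{100}\,f(a)\qquad\text{for almost all }a .
\end{align}
Then the conclusion of Theorem \ref{t:lower} holds with $R=h/2$.
\end{proposition}

\section{Proofs of the main theorems}\label{sec:main}
We use three facts about the tail scale.
\begin{itemize}
\item[(S1)] $s(u)$ is nondecreasing and $s(u)/u$ is nonincreasing.
\item[(S2)] $Q(u')-Q(u)=\int_{u'}^us(t)\,dt/t$ for $u'\le u$.
\item[(S3)] $\log f$ is $1/s(u)$-Lipschitz on $[-Q(u),Q(u)]$, and $\P(|\xi_1|>Q(u)-t)\le ue^{t/s(u)}$ for $t\ge0$.
\end{itemize}
Fact (S1) holds because a log-concave density has a nondecreasing hazard rate and $f$ is nonincreasing on $[0,\infty)$. Fact (S2) follows from $Q'=-1/(2f\circ Q)$. For (S3), if $\log f$ has slope $-\lambda<0$ at $Q(u)$, concavity gives $u\le2f(Q(u))/\lambda$, so $\lambda\le1/s(u)$. The tail bound holds because the hazard rate is at most $1/s(u)$ on $[0,Q(u)]$.

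\begin{proof}[Proof of Theorem \ref{t:lp}]
Put $\gamma_1=\gamma+\eps\sqrt p$, so that $\ell\le2m\gamma_1^2$. Put $J=\lceil m(C_2\gamma_1+\sqrt\eps/4)\rceil$. We choose $C_2$ large and then $c_1$ small. This ensures that $C_2D\le J\le m/2$, $4m\le n'$, $4\ell\le m$ and $6\ell\le c_2J/2$. We work on the events of Propositions \ref{p:subset}--\ref{p:design}.

\emph{The first step of the algorithm.} We claim that
\begin{align}\label{step1}
|\mc I\setminus\mc G|\le3\ell,\qquad \sum_{i\in\mc K\cap\mc O}|X_i^\top\Delta|\le C\gamma m\|\Delta\|_\Sigma .
\end{align}
This is trivial if $o=0$. Otherwise apply Lemma \ref{l:filter} with bad set $\mc C\cup\mc O$. At most $2\ell$ good indices have weight below $1/2$, and $o\le\ell$. This gives the first bound. Since $\eps^2p^2n\le\ell\le n$, the lemma also gives
\[
\lambda_1\Big(\sum_{i\in\mc K}X_iX_i^\top\Big)\le C\Lambda\Big(n+(\eps n+\ell)\log\frac{en}\ell\Big)\le C\Lambda n\log\frac ep .
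\]
The second bound now follows from the Cauchy--Schwarz inequality.

\emph{Exchanging samples near rank $m$.} Take $A_0$ from Proposition \ref{p:det}. By \eqref{step1},
\[
\mc G\cap[m-\ell]\subset A_0\subset[m+3\ell],\qquad |A_0\triangle[m]|\le7\ell .
\]
Consider the indices $j$ given by Proposition \ref{p:design}(ii) for $v=\Delta$. Discard those with $j\le3\ell$, and those for which $m+j$ or $m+1-j$ is outside $\mc G$. At least $c_2J-6\ell\ge c_2J/2$ indices remain. For each of them, $m+1-j\in A_0$ and $m+j\in\mc G\setminus A_0$. Form $A$ from $A_0$ by replacing $m+1-j$ with $m+j$ for all these $j$.

Put $a_*=a_{m+1-J}-a_{m+J}$, and suppose that $c_2\|\Delta\|_\Sigma\ge2a_*$. Each replacement then raises $\sum(a_i+z_i^\top\Delta)$ by at least $c_2\|\Delta\|_\Sigma/2$. Apply \eqref{exchange} with $H=\emptyset$, and bound $\sum_{i\in A_0}z_i^\top\Delta$ by Proposition \ref{p:design}(i). We get
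\[
\frac{c_2^2J}{4}\|\Delta\|_\Sigma\le\Gamma+C\gamma_1m\|\Delta\|_\Sigma .
\]
For large $C_2$, the last term is at most half of the left side. So, whether or not the supposition holds, $\|\Delta\|_\Sigma\le C(a_*+\Gamma/J)$. Proposition \ref{p:noise} gives
\[
\|\Delta\|_\Sigma\le Cs(p)\Big(\frac Jm+\frac{\eps m+D}{J}\Big)\le Cs(p)(\sqrt\eps+\gamma).
\]
The last assertion of the theorem follows from (S1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
\emph{Step 1: parameters.} Since $\eps$ is only an upper bound, we may replace it by $\max(\eps,\nu)$. This changes $\mc R$ by at most a constant factor. Take $\Lambda=1$ and $m=\lfloor c_1n(\nu/\eps)^{1/4}\rfloor$. Take $k=\min(d,\lceil\log(en/\ell)\rceil)$ for the polynomial-time claim, and $k=d$ for the other claim.

Then $\nu\asymp\eps p^4$ and $s:=s(p)\asymp\sigma/\sqrt{\log(e+\eps/\nu)}$, so it suffices to prove the error bound $Cs\eps$. We have $\gamma^2\le C\nu/p^3\le C\eps p\le C\nu^{1/4}$. Hence Theorem \ref{t:lp} applies, and
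\begin{align}\label{sizes}
\|\Delta\|_2\le Cs\sqrt\eps,\qquad \ell+\sqrt{nD}\le C\eps m .
\end{align}
In the polynomial-time case, subadditivity of $t\mapsto t\log(e/t)$ also gives
\begin{align}\label{sizes2}
\ell\log(en/\ell)\le Cn(\nu+\eps p)\le C\eps m .
\end{align}
If $\eps$ exceeds a small constant $\eps_0$, we output $\hat\beta$, and \eqref{sizes} finishes the proof. Assume from now on that $\eps\le\eps_0$. We add the events of Proposition \ref{p:unif} and of Proposition \ref{p:subset} for this $k$.

\emph{Step 2: few rewritten samples have large residuals.} Let $H\subset\mc C'$ consist of $N\le m/4$ indices with $|r_i|\ge Q(p/4)$. Form $A$ by deleting the last $N$ elements of $A_0$. The deleted indices exceed $m/2$, so they have $a_i\le Q(p/3)$. By (S1) and (S2), $Q(p/4)-Q(p/3)\ge s/12$. Thus \eqref{exchange}, \eqref{step1} and Proposition \ref{p:design}(i) give
\[
\frac{Ns}{12}\le\Gamma+C\Big(\gamma m+\sqrt{m(D+7\ell+N)}\Big)\|\Delta\|_2\le Cs\big(\eps m+\sqrt{\eps mN}\big).
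\]
Hence $N\le C\eps m$, which is less than $\lfloor m/4\rfloor$ for small $\eps_0$. It follows that at most $C\eps m$ indices of $\mc C'$ have $|r_i|\ge Q(p/4)$.

\emph{Step 3: the tail sample.} Put $\bar\sigma^2=\sigma^2+\|\Delta\|_2^2$. By Proposition \ref{p:unif} and \eqref{sizes}, for every $\tau>0$,
\begin{align}\label{count}
|\{i\in\mc G:|r_i|\ge\tau\}|=n'\,\P(\bar\sigma|G|\ge\tau)+O(\eps m).
\end{align}
By taking limits, the same holds for $|r_i|>\tau$. At $\tau=Q(p/4)$ the count is at least $m/4-C\eps m\ge m_1$. Therefore $\hat\tau\ge Q(p/4)$, and Step 2 gives $|\mc T\setminus\mc G|\le C_3\eps m$.

Define $\mc T^*=\{i\in\mc I:|\xi_i+x_i^\top\Delta|\ge\hat\tau\}$. Then $\mc T^*\cap\mc G=\mc T\cap\mc G$ and $|\mc T^*\setminus\mc G|\le3\ell$. At least $m_1$ indices of $\mc K$ have $|r_i|\ge\hat\tau$, and fewer than $m_1$ have $|r_i|>\hat\tau$. With $t=\hat\tau/\bar\sigma$, \eqref{count} therefore shows that
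\begin{align}\label{count2}
|\mc T|,\quad|\mc T^*|,\quad n'\P(|G|\ge t)\quad\text{and}\quad n\P(|G|\ge t)\quad\text{all equal}\quad m_1(1+O(\eps)).
\end{align}
The hazard rate $M$ is $1$-Lipschitz and is at least $M(0)>0$ on $[0,\infty)$. So $|t-q|\le C\eps$. Also $q\ge1$ and $q\asymp M(q)\asymp\sigma/s$.

Hold $\Delta$ and $\hat\tau$ fixed, take a fresh pair $(x,\xi)$, and put $r=\xi+x^\top\Delta$. The vector $x-\Delta r/\bar\sigma^2$ is Gaussian and independent of $r$. Given $|r|\ge\hat\tau$, the vector $\sgn(r)x$ therefore has the law of
\[
Z=\frac{Y}{\bar\sigma}\Delta+N\Big(0,\,I-\frac{\Delta\Delta^\top}{\bar\sigma^2}\Big),
\]
where the summands are independent and $Y$ is $G$ conditioned on $G\ge t$. Consequently
\begin{align}\label{moments}
\mu:=\E Z=\frac{M(t)}{\bar\sigma}\Delta,\qquad
I\preceq\E ZZ^\top=I+\frac{tM(t)}{\bar\sigma^2}\Delta\Delta^\top\preceq(1+C\eps)I .
\end{align}
We have $\frac{\hat\tau}{qM(q)}\mu=\frac{tM(t)}{qM(q)}\Delta=(1+O(\eps))\Delta$ and $\frac{\hat\tau}{qM(q)}\le Cs$. It remains to show that $\|\hat\mu-\mu\|_2\le C\eps$.

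\emph{Step 4: the range of $P$.} Let $u$ be a unit vector and put $\alpha=u^\top\Delta/\bar\sigma$, so that $\alpha^2\le C\eps$. Since $\mathrm{Var}\,Y\le1$, a second-order expansion of $\Phi$ gives
\[
\P\big(u^\top(Z-\mu)\ge b\big)=\E\,\Phi\Big(\frac{\alpha(Y-\E Y)-b}{\sqrt{1-\alpha^2}}\Big)=\Phi\Big(\frac{-b}{\sqrt{1-\alpha^2}}\Big)+O(\eps).
\]
By Proposition \ref{p:unif} and Step 3, the same expression gives the fraction of $i\in\mc T$ with $u^\top(Z_i-\mu)\ge b$. This fraction is below $1/2$ when $b$ is a large multiple of $\eps$. Applying this to $u$ and $-u$ shows that the median of $u^\top Z_i$ is within $C\eps$ of $u^\top\mu$. Hence $|u^\top(\mu_1-P\mu)|\le2C\eps$ for $u\in\mc N$, and $\|\mu_1-P\mu\|_2\le4C\eps$. If $k=d$, the proof is complete.

\emph{Step 5: the kernel of $P$.} Let $k<d$, so that $\Theta_k\le Ck$. Let $u$ be a unit vector with $Pu=0$. Apply Lemma \ref{l:filter} with good set $\mc T\cap\mc G$. With Proposition \ref{p:unif}, \eqref{count2} and \eqref{moments}, it gives
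\begin{align}\label{var}
\sum_{i\in\mc T}w_i(u^\top Z_i)^2\le m_1+C\eps m .
\end{align}
Put $w_i^*=w_i$ on $\mc T^*\cap\mc G$ and $w_i^*=0$ on the rest of $\mc T^*$. Then $\sum_{\mc T^*}(1-w_i^*)\le4\ell$. Proposition \ref{p:subset} and \eqref{sizes2} give
\[
\sum_{i\in\mc T^*}(1-w_i^*)(u^\top x_i)^2\le4\ell\Theta_1\le C\eps m .
\]
By Cauchy--Schwarz, $\sum_{\mc T^*}(1-w_i^*)|u^\top x_i|\le C\eps m$ as well. Applying Proposition \ref{p:unif} on $\mc T^*$ and subtracting, we obtain
\[
\sum_{i\in\mc T\cap\mc G}w_i(u^\top Z_i)^2\ge m_1-C\eps m,\qquad
\sum_{i\in\mc T\cap\mc G}w_i\,u^\top Z_i=m_1u^\top\mu+O(\eps m).
\]
So the indices in $\mc T\setminus\mc G$ contribute at most $C\eps m$ to \eqref{var}. There are at most $C_3\eps m$ of them, and Cauchy--Schwarz gives $\sum_{\mc T\setminus\mc G}w_i|u^\top Z_i|\le C\eps m$. Therefore $|u^\top(\hat\mu-\mu)|\le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
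Here all constants are absolute. Let $c_4$ be small and let $\phi_h$ be the $N(0,h^2)$ density. In the two template constructions we may assume $\eps>0$.

\emph{Part (c).} Fix a unit vector $v$ and put $h=\eta s(1)/50$. Suppose that $\beta^*=0$. For each sample let $a=\xi$ and $b=\xi-hx^\top v$. With probability $(1-f(b)/f(a))_+$, the adversary sets the $v$-component of the covariate to zero. Since $f$ is symmetric and unimodal, a sample is changed with probability
\[
\E\int\big(f(a)-f(a-hG)\big)_+\,da\le f(0)h\le\eta/100 .
\]
By Markov's inequality, the budget $o$ suffices with probability at least $0.99$.

After the changes, the residuals of a sample at $0$ and at $hv$ have joint density $\min\{f(a),f(b)\}\phi_h(a-b)$, plus a part on the diagonal. This law is symmetric. The same strategy with $\beta^*=hv$ and direction $-v$ therefore produces the same law of the data. An estimator errs by at least $h/2$, with probability at least $0.49$, in one of the two cases.

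\emph{Part (a).} Put $u=c_4d/n$, $t=Q(u)$, $s=s(u)$ and $h=c_4\eps s$. By (S1), $h\ge c_4^2\eps s(d/n)$. Draw $a\sim f$ and $G$ independently. Let $\iota=1$ with probability
\[
\vartheta(a,G)=\min\{1,\,(t-|a|-h|G|)_+/s\},
\]
and put $g=\iota G$. Given $a$ and $\iota=1$, the density of $g$ is $\phi\,\vartheta(a,\cdot)/\P(\iota=1\mid a)$. It is even, and $\chi(a)\le1/\P(\iota=1\mid a)-1$. By (S3),
\[
W\le2\P(\iota=0)\le2\P(|a|>t-s-h|G|)\le2u\,\E e^{1+|G|}\le c_3^2d/n .
\]
Here $\pi(a,b)=f(a)\vartheta(a,(a-b)/h)\phi_h(a-b)$. If $\pi(b,a)>0$, then $|a|,|b|<t$, and (S3) gives $f(b)\le f(a)e^{|a-b|/s}$. Moreover, $\vartheta$ is $1/s$-Lipschitz in its first argument and even in its second. The left side of \eqref{balance} is thus at most
\[
f(a)\,\E\big[e^{h|G|/s}-1+h|G|/s\big]\le Cc_4\eps f(a).
\]
Proposition \ref{p:lower} applies.

\emph{Part (b).} Let $\sigma=1$. The bound $c\sqrt{d/n}$ is classical, and $c\eta$ is part (c). For the remaining term, put
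\[
\eps_1=c_4\eps,\qquad t=\sqrt{8\log(e+\eps/\nu_0)}\ge2,\qquad h=\eps_1/t,\qquad u=\eps_1/t^2,
\]
\[
\bar r=\sqrt{1-h^2},\qquad \zeta=(1-\bar r)/h\le h,\qquad \zeta'=(1-\eps_1)\zeta/\eps_1\le1/t .
\]
Given $a\sim N(0,1)$, let $\iota=1$ with probability $\vartheta(a)=\min\{1,e^{1-4ua^2}\}$. When $\iota=1$, draw $g$ from
\[
K_a=\begin{cases}N(0,1)&\text{if }|a|\le t,\\
(1-\eps_1)N(\zeta a,1)+\eps_1N(-\zeta'a,1)&\text{if }|a|>t.\end{cases}
\]
Each $K_a$ has mean zero.

We first bound the cost. We have $\P(\iota=0)\le e^{-1/(8u)}\le C\eps_1^2e^{-t^2/4}$. For $|a|\le t$ we have $\chi(a)=0$, and for $|a|>t$,
\[
\chi(a)\le2(e^{\zeta^2a^2}-1)+2\eps_1^2(e^{\zeta'^2a^2}-1)\le4\eps_1^2e^{a^2/t^2}\le4\eps_1^2e^{a^2/4}.
\]
Thus $W\le C\eps_1^2e^{-t^2/4}$, and $\sqrt W\le Cc_4\nu_0\le c_3\nu_0$.

We next check \eqref{balance}. Let $\pi_1$ be the density of $(a,a-hg)$ when $g\sim K_a$, and let $\pi_0$ be its density when $g\sim N(\zeta a,1)$. Then $\pi(a,b)=\vartheta(a)\pi_1(a,b)$. Also $\pi_0$ is the standard bivariate normal density with correlation $\bar r$, so it is symmetric. Therefore
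\begin{align}\label{three}
\big(\pi(b,a)-\pi(a,b)\big)_+\le(\pi_0-\pi_1)_+(a,b)+|\vartheta(b)-\vartheta(a)|\,\pi_0(a,b)+\vartheta(b)(\pi_1-\pi_0)_+(b,a).
\end{align}
We integrate each term over $b$.

The first term gives $f(a)$ times the total variation distance between $K_a$ and $N(\zeta a,1)$. This distance is at most $\max(\zeta t,\eps_1)=\eps_1$.

The second term gives $f(a)\E|\vartheta(\bar ra+hG)-\vartheta(a)|$. Both $|\vartheta'(a)|$ and $|a\vartheta'(a)|$ are bounded by an absolute constant. So this is at most $C(h+\log(1/\bar r))f(a)\le C\eps_1f(a)$.

The third term gives the second marginal of the measure with density $\vartheta(a)(\pi_1-\pi_0)_+(a,b)$. For $|a|>t$, we have $(K_a-N(\zeta a,1))_+\le\eps_1N(-\zeta'a,1)$. For $|a|\le t$, we have $|\zeta a|\le\eps_1$, and hence $(K_a-N(\zeta a,1))_+\le C\eps_1N(0,4)$. Also $\vartheta f$ is at most $e$ times the $N(0,1/(1+8u))$ density. The marginal is therefore at most $C\eps_1$ times the sum of two centered normal densities, with variances
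\[
\frac{(1+h\zeta')^2}{1+8u}+h^2\qquad\text{and}\qquad\frac1{1+8u}+4h^2 .
\]
Since $h\zeta'\le u$, $4h^2\le u$ and $u\le1/8$, both variances lie in $[1/2,1]$. Both densities are thus at most $\sqrt2f$.

The integral of \eqref{three} is at most $Cc_4\eps f(a)$, so Proposition \ref{p:lower} applies with $h=c_4\eps/t$.
\end{proof}

\section{Proofs of Propositions \ref{p:det}--\ref{p:lower}}\label{sec:props}
\subsection{Proof of Proposition \ref{p:det}}
Let $r_i^*=y_i-X_i^\top\beta^*$. By \eqref{support}, $r_i^*=\xi_i$ for all $i\notin\mc O$, including those in $\mc C$. Put $\mc B=\mc K\cap\mc O$, so that $\mc K$ is the disjoint union of $\mc G$, $\mc B$ and $\mc C'$.

Let $T$ consist of $m$ indices of $\mc G\cup\mc B$ with the largest $|r_i^*|$, and put $A_0=T\cap\mc G$. This is an initial segment of $\mc G$ with at least $m-o\ge m-\ell$ elements. Since $|\mc G\cap[2m]|\ge m$, the number $\tau=\min_{i\in T}|r_i^*|$ is at least $a_{2m}$. Using this $\tau$ in \eqref{opt} gives
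\[
S_m(\hat\beta)\le S_m(\beta^*)\le\sum_{i\in A_0}a_i+\sum_{i\in T\cap\mc B}|r_i^*|+\Gamma .
\]
The set $A\cup H\cup(T\cap\mc B)$ has $m$ elements, so the sum of $|r_i|$ over it is at most $S_m(\hat\beta)$. Finally, $|r_i|\ge a_i+z_i^\top\Delta$ on $\mc G$, and $|r_i|\ge|r_i^*|-|X_i^\top\Delta|$ on $\mc B$. Combining these bounds gives \eqref{exchange}. \qed

\subsection{Proofs of Propositions \ref{p:subset}--\ref{p:unif}}
Dividing $\delta$ by a constant changes $D$ by at most a constant factor. We therefore do not track constant factors in failure probabilities.

\subsubsection{Some tools}
\begin{theorem}[{\cite[Theorem 4.6.1]{Ver}}]\label{t:ver}
Let an $N\times d$ matrix have independent, centered, isotropic, $L$-subGaussian rows. With probability at least $1-2e^{-t^2}$, its operator norm is at most $C(\sqrt N+\sqrt d+t)$.
\end{theorem}

\begin{theorem}[\cite{LLS}]\label{t:lls}
Consider a class of sets of VC dimension $V$, and let $\alpha,u,\delta\in(0,1/2]$. Let $\P_N$ be the empirical measure of $N\ge C(V\log(1/u)+\log(1/\delta))/(\alpha^2u)$ independent samples from $\P$. With probability at least $1-\delta$, every set $A$ in the class satisfies $|\P_N(A)-\P(A)|\le\alpha(\P(A)+u)$.
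\end{theorem}

\subsubsection{Proof of Proposition \ref{p:subset}}
The bound on $\lambda_1$ follows from Theorem \ref{t:ver}. Fix $S$ with $|S|=\ell$, and let $x_S$ be the matrix with rows $x_i^\top$, $i\in S$. We claim that, with probability at least $1-2e^{-t^2}$,
\[
\max_P\|x_SP\|_F\le C\sqrt\Lambda\,\big(\sqrt k(\sqrt\ell+\sqrt d)+t\big).
\]
For $k=1$ this is Theorem \ref{t:ver}. In the Gaussian case, the left side is a $\sqrt\Lambda$-Lipschitz function of a standard Gaussian matrix, with mean at most $\sqrt{\Lambda k}(\sqrt\ell+\sqrt d)$. So the claim follows from Gaussian concentration. Now take $t^2=C\ell\log(en/\ell)$, use $\ell\ge D$, and take a union bound over $S$. \qed

\subsubsection{Proof of Proposition \ref{p:noise}}
Put $p_1=4m/n'$, so that $s(p_1)\le Cs(p)$ by (S1). By Chernoff's bound, $a_{2m}\ge Q(p_1)$ and $a_{\lceil m/2\rceil}\le Q(p/3)$, except with probability $2e^{-cm}$.

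Write $|\xi_i|=Q(e^{-V_i})$. Before the renumbering, the $V_i$ are independent standard exponentials. By (S1) and (S2), the map $v\mapsto Q(e^{-v})$ is $s(p_1)$-Lipschitz for $v\ge\log(1/p_1)$.

After the renumbering, the scaled spacings $j(V_j-V_{j+1})$, $j<n'$, are independent standard exponentials. Thus $V_{m+1-J}-V_{m+J}$ is at most $2/m$ times a sum of $2J$ independent exponentials. It is at most $CJ/m$ except with probability $e^{-J}$. This proves the first bound.

Finally, $\Gamma\le s(p_1)\sum_{i\in\mc C}U_i$, where $U_i=(V_i-\log(1/p_1))_+$. We have $\E e^{U_i/2}=1+p_1$. Hence $\sum_{i\in\mc C}U_i\le2p_1\eps n+2\log(1/\delta)$ with probability at least $1-\delta$. \qed

\subsubsection{Proof of Proposition \ref{p:design}}
Given all $|\xi_i|$, the $z_i$ are i.i.d., symmetric and $L$-subGaussian with covariance $\Sigma$. By a linear change of variables we may take $\Sigma=I$ and $\|v\|_2=1$.

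A union bound over a net gives $\|\sum_{i\le m}z_i\|_2\le C\sqrt{mD}$. Theorem \ref{t:ver} gives $\sum_{i\le2m}(z_i^\top v)^2\le Cm$ for all $v$. Claim (i) follows by applying Cauchy--Schwarz on $A\triangle[m]$.

The variable $(z_{m+j}-z_{m+1-j})^\top v$ is symmetric, with variance $2$ and bounded fourth moment. By the Paley--Zygmund inequality, it is at least $c_2$ with probability at least $2c_2$, for some $c_2>0$. Claim (ii) follows from Theorem \ref{t:lls} for halfspaces, with constant $\alpha$ and $u$, because $J\ge CD$. \qed

\subsubsection{Proof of Proposition \ref{p:unif}}
Intersections of two halfspaces of $\R^{d+1}$ have VC dimension $O(d)$. For each $j\ge1$ with $2^{-j}\ge(D/n)^{3/4}$, apply Theorem \ref{t:lls} with $u=2^{-j}$, failure probability $\delta2^{-j}$, and $\alpha=C\sqrt{j2^jD/n}\le1/2$. We find that every such intersection $A$ satisfies
\begin{align}\label{vc}
|\P_{n'}(A)-\P(A)|\le C\sqrt{D/n}\,\big(\P(A)^{1/3}+(D/n)^{1/4}\big).
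\end{align}
Splitting according to the sign of $\xi+x^\top v$ now proves the claim for the two bounded choices of $\varphi$.

For $\varphi(t)=t$ and $\varphi(t)=t^2$, it suffices to treat $1_B\cdot(x^\top u)_+^j$, where $B$ is a halfspace and $j\in\{1,2\}$. Let $b_0^2=C\log(en/D)$. Integrate \eqref{vc} for $A=B\cap\{x^\top u\ge b\}$ against $jb^{j-1}db$ over $[0,b_0]$. Since $\P(A)\le e^{-b^2/2}$, the empirical mean of $1_B\min\{(x^\top u)_+,b_0\}^j$ deviates from its expectation by at most
\[
C\sqrt{D/n}\,\big(1+(D/n)^{1/4}b_0^2\big)\le C\sqrt{D/n}.
\]
By Proposition \ref{p:subset} with $\ell=\lceil D\rceil$ and $k=1$, fewer than $\lceil D\rceil$ samples have $|x_i^\top u|>b_0$. They contribute at most $CDb_0^2\le C\sqrt{nD}$ to the sum. The truncation changes the expectation by at most $CD/n$. \qed

\subsection{Proof of Proposition \ref{p:lower}}
\emph{A symmetric experiment.} Put $\eps'=\eps/100$, and let $\Pi$ be the law of $(a,a-hg)$. Add to $\Pi$ the measure with density $(\pi(b,a)-\pi(a,b))_+$. The result is symmetric, and by \eqref{balance} its marginals are at most $(1+\eps')f$. Multiply it by $1-\eps'$, and add mass on the diagonal until both marginals equal $f$. We obtain a symmetric probability measure
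\[
S=(1-\eps')\Pi+\eps'\Pi',
\]
where $\Pi'$ is a probability measure whose first marginal is also $f$.

Let $\beta'=\beta+hv$ with $\|v\|_2=1$. Draw $(a_i,b_i)\sim S$ and $x_i^\perp\sim N(0,I-vv^\top)$ independently for $i\le n$, and put
\[
X_i=\frac{a_i-b_i}{h}\,v+x_i^\perp,\qquad y_i=X_i^\top\beta+a_i=X_i^\top\beta'+b_i .
\]
The law of these data does not change when $\beta$ and $\beta'$ are swapped. Let $\psi(\beta,\beta')$ be the probability that the estimator is at distance less than $h/2$ from $\beta$. Then $\psi(\beta,\beta')+\psi(\beta',\beta)\le1$.

Let $v$ be uniform on the sphere and, independently, let $\beta\sim N(0,B^2I)$. The laws of $(\beta,\beta')$ and $(\beta',\beta)$ are within total variation distance $h/B$. Taking $B$ large, we find a fixed $\beta^*$ with $\E_v\psi(\beta^*,\beta^*+hv)\le0.51$. It suffices to show that an adversary can reproduce this experiment, with $v$ uniform and unobserved, up to total variation distance $0.05$.

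\emph{Reduction to the samples outside $\mc C$.} Let $\mc C$ be the set of indices drawn from $\Pi'$. Given $\mc C$, the $a_i$ are i.i.d.\ with density $f$, like the noises of the model. In the model we give $\mc C$ the same law, but make it empty if its size exceeds $\eps n$. That event has probability at most $0.01$.

Put $U=(\mc C,(a_i)_{i\le n},(X_i)_{i\notin\mc C})$. The adversary sets every $\theta_i$ to zero. It draws $(X_i)_{i\in\mc C}$ from their conditional law given $U$ in the symmetric experiment. So we only need to match the law of $U$, and we have a further distance $0.04$ to spend. There are two cases.

\emph{Case $\eta\ge\sqrt{d/n}$.} The adversary draws $v$ itself. For each $i\notin\mc C$, it couples $x_i^\top v$ maximally with the law of $g$ given $a=\xi_i$, and changes the covariate when the two differ. This has probability at most
\[
\E\big[1-\iota+\iota\sqrt{\chi(a)}\big]\le\sqrt W\le2c_3\eta .
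\]
More than $o$ changes are needed with probability at most $2c_3\le0.01$.

\emph{Case $\eta<\sqrt{d/n}$.} We show that no change is needed, because averaging over $v$ hides the template. Condition on $\mc C$, on all $a_i$, and on the variables $\iota_i$ for $i\notin\mc C$. These are independent of $v$. Put
\[
V=\sum_{i\notin\mc C}\big(1-\iota_i+\iota_i\chi(a_i)\big).
\]
We have $\E V\le nW\le4c_3^2d$, so $V\le400c_3^2d$ with probability at least $0.99$. We work on this event.

For the moment, when $\iota_i=0$, let $X_i^\top v$ have law $N(0,\varsigma^2)$ with $0<\varsigma<1$ instead of being zero. Write $L_i(x^\top v)$ for the density of $X_i$ with respect to $N(0,I)$. Let $v'$ be an independent copy of $v$, and put $\rho=v^\top v'$.

If $\iota_i=1$, the Hermite coefficient of $L_i$ of degree one vanishes, because $g$ has mean zero. The squares of the higher coefficients sum to $\chi(a_i)$. Hence, for $x\sim N(0,I)$,
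\[
\E_x\,L_i(x^\top v)L_i(x^\top v')\le1+\rho^2\chi(a_i)\le(1-\rho^2)^{-\chi(a_i)} .
\]
If $\iota_i=0$, the same expectation equals $(1-(1-\varsigma^2)^2\rho^2)^{-1/2}\le(1-\rho^2)^{-1}$. So the law of $(X_i)_{i\notin\mc C}$, averaged over $v$, has $\chi^2$-divergence at most $\E(1-\rho^2)^{-V}-1$ from the standard Gaussian law.

Since $\rho^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$, the quantity
\[
\E(1-\rho^2)^{-(d-1)/4}=\frac{\mathrm B(\frac12,\frac{d-1}4)}{\mathrm B(\frac12,\frac{d-1}2)}
\]
is bounded by an absolute constant $C$. By Jensen's inequality, the divergence is at most $C^{4V/(d-1)}-1$, which is at most $10^{-4}$ for small $c_3$. The total variation distance is then at most $0.01$. This bound persists as $\varsigma\to0$, because total variation is lower semicontinuous under weak convergence. \qed

\end{document}
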